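# High-Gain $\mathcal H_2$ Distributed Filtering on Undirected Graphs: A Square-Root Law and a Parity Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the smallest $\mathcal H_2$ cost of a distributed filter whose coupling gain matrices are bounded by $\kappa$. A linear system of order $n$ is observed by $N$ local filters with independent, nonsingular measurement noises. The filters communicate over a connected undirected graph with largest commute time $\tau$. The network is fixed and $\kappa$ is large. For even $n$, we design nonsymmetric gains whose excess cost per node over the Kalman–Bucy filter is $O(\sqrt\tau/\kappa)$. We prove matching lower bounds for well-conditioned sensing on nearly regular graphs in which most commute times are comparable. There, the optimal excess with symmetric positive semi-definite gains has order $\tau/\kappa$. With gains whose symmetric part is positive semi-definite, it has order $\sqrt\tau/\kappa$ if $n$ is even and $\tau/\kappa$ if $n$ is odd. On large complete graphs with equal weights, this dependence on parity holds for the optimum over all gain matrices.

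## I. Introduction

In a sensor network, a single node often cannot estimate the state of the observed system from its own measurements. A common remedy is to run a filter at each node and to couple it to its neighbors through a gain matrix $F_i$. Stronger coupling spreads information faster, but it also requires faster links and shorter sampling periods. It is therefore useful to know what accuracy a given amount of coupling can provide.

One line of research designs the gains by matrix inequalities. Building on the observers in [2], [3], Jiao, Trentelman and Camlibel [1] formulated the $\mathcal H_2$ distributed filtering problem, in which every node has its own arbitrary matrix $F_i$. They noted that this problem is non-convex and gave a suboptimal design in which each $F_i$ is symmetric positive definite.

A second line studies the high-gain limit. It was shown in [4] that the centralized error covariance is recovered as a common coupling gain tends to infinity; see also [5]. An expansion in the inverse gain was given in [6], and time-varying systems were treated in [7]. These papers analyze particular filters, and the gains in [4], [6], [7] are again symmetric.

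In the present paper we optimize over the gains subject to a bound, and ask whether anything is lost by taking the matrices $F_i$ symmetric. The answer turns out to depend on the parity of the state dimension. For undirected graphs, independent nonsingular measurement noises and large $\kappa$, our contributions are as follows:

1. For even $n$ and every connected graph, we give explicit gains with excess cost $O(\sqrt\tau/\kappa)$ per node (Theorem 7).
2. Under regularity conditions on the sensors and the graph, we show that this order is optimal among gains with $F_i+F_i^\top\ge0$. In this class, the optimal order is $\tau/\kappa$ if the gains are symmetric or $n$ is odd (Theorem 9). Thus no tuning of the designs in [1], [4] attains the square root.
3. Under the same sensor conditions, we determine the optimal order over all gains on large, equally weighted complete graphs. It is $\sqrt N/\kappa$ for even $n$ and $N/\kappa$ for odd $n$. On large, equally weighted cycles it is $N/\kappa$ for even $n$ (Theorem 10).

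Several related ideas are known. Noise amplification in symmetric consensus is governed by the inverse Laplacian [8]. Consensus can be accelerated by additional states [9] or, on lattices, by asymmetric edge weights [10]. Those results concern the convergence rate, which is not the bottleneck on a complete graph. Complex node gains were used to stabilize formations in [11], and the benefit of heterogeneous nodes with two or more states is studied in [12]. Our gains rotate neighboring estimates in opposite directions, a mechanism borrowed from spin waves in antiferromagnets [13]. The resulting law parallels the quadratic speed-up of hitting times by quantum walks [14].

Section II collects the tools and Section III states the problem. Section IV gives the design and Section V the lower bounds. An example and conclusions follow in Sections VI and VII.

### Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, $L^+$ for the pseudoinverse, and $\jmath$ for the imaginary unit. We put $\bar{\mathbf 1}=\mathbf 1_N\otimes I_n$, $\bar L=L\otimes I_n$ and $\Pi=\bar{\mathbf 1}\bar{\mathbf 1}^\top/N$. A real matrix $F$ is *accretive* if $F+F^\top\ge0$. Transfer matrices are real rational.

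## II. Preliminaries

### A. Graph Theory

Consider a connected weighted undirected graph on $N\ge2$ nodes, with weights $a_{ij}$, degrees $d_i=\sum_ja_{ij}$ and Laplacian $L$. With $e_i$ the $i$th unit vector, define
$$R_{ij}=(e_i-e_j)^\top L^+(e_i-e_j),\qquad R=\max_{i,j}R_{ij},\qquad \tau=R\sum_id_i .$$
Here $R_{ij}$ is the effective resistance, and $\tau$ is the largest expected commute time of the random walk on the graph [15, Ch. 10]. Since $\|L\|\le2d_{\max}$, we have $R_{ij}\ge1/d_{\max}$ for $i\ne j$, and hence $\tau\ge1$.

**Lemma 1.** *We have $L^+_{ii}\le R$. Moreover, let $S$ be a set of $m$ nodes with pairwise resistances at least $\varrho>0$. Then $a^\top L^+a\ge\varrho|a|^2/m$ for every $a$ supported on $S$ with $\mathbf 1_N^\top a=0$.*

*Proof.* The first claim follows by convexity, since $e_i-\mathbf 1_N/N$ is the average of the vectors $e_i-e_j$.

The Schur complement $L_S$ of $L$ onto $S$ is the Laplacian of a connected graph on $S$, and $a^\top L^+a=a_S^\top L_S^+a_S$ [16]. Its edge weights are at most $1/R_{ij}\le1/\varrho$. Hence $L_S\le(m/\varrho)I$, which gives the second claim. ∎

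### B. $\mathcal H_2$ Norms of Transfer Matrices

Let $Z$ be stable and strictly proper, with $\|Z\|_2^2=\frac1{2\pi}\int_{\mathbb R}\|Z(\jmath\omega)\|_F^2d\omega$. Then $Z^\circ(s):=s^{-1}Z(1/s)$ is stable and strictly proper, and has the same norm. The Cauchy–Schwarz inequality gives
$$\|Z(s)\|_F^2\le\|Z\|_2^2/(2s),\qquad s>0. \tag{1}$$
For a stable, strictly proper scalar function $g$, we have
$$\frac1{2\pi}\int_{\mathbb R}\operatorname{Re}g(\jmath\omega)\,d\omega=\frac12\lim_{s\to\infty}sg(s). \tag{2}$$

The next lemma is a form of the tracking limitation in [17], [18].

**Lemma 2.** *Let $\Phi$ be square, proper and stable, with $\Phi(0)=I$. Let $z_l$ be the zeros of $\det\Phi$ in the open right half-plane. Then $\|(\Phi-I)/s\|_2^2\ge2\sum_l\operatorname{Re}(1/z_l)$.*

*Proof.* On the imaginary axis,
$$\log|\det\Phi|\le\tfrac12\operatorname{tr}(\Phi^*\Phi-I)=\tfrac12\|\Phi-I\|_F^2+\operatorname{Re}\operatorname{tr}(\Phi-I).$$
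Integrate against $d\omega/(2\pi\omega^2)$. On the left, each zero $z$ contributes $\frac12|\operatorname{Re}(1/z)|$ and each pole $p$ contributes $-\frac12|\operatorname{Re}(1/p)|$, with conjugates taken together. The total is $\frac12\operatorname{tr}\Phi'(0)+\sum_l\operatorname{Re}(1/z_l)$. By (2) with $g(s)=\operatorname{tr}(\Phi(1/s)-I)$, the last term on the right contributes $\frac12\operatorname{tr}\Phi'(0)$. ∎

**Lemma 3.** *Let $M$ be a real $nN\times nN$ matrix with $\Delta=(M+M^\top)/2>0$, and let $\Psi(s)=(M+s\bar L)^{-1}$. If $\bar{\mathbf 1}^\top Y=0$, then*
$$\|\Delta^{1/2}\Psi Y\|_2^2=\|Y^\top\Psi\Delta^{1/2}\|_2^2=\tfrac12\operatorname{tr}(Y^\top\bar L^+Y).$$

*Proof.* The matrix $\Psi$ is bounded on the closed right half-plane. Since $Y=\bar L\bar L^+Y$, we have $s\Psi Y=(I-\Psi M)\bar L^+Y$. Thus $\Psi Y$ is strictly proper, and likewise $Y^\top\Psi$. It follows that $sY^\top\Psi Y\to Y^\top\bar L^+Y$ as $s\to\infty$. On the imaginary axis, $\Psi+\Psi^*=2\Psi^*\Delta\Psi=2\Psi\Delta\Psi^*$. Now apply (2) to $\operatorname{tr}(Y^\top\Psi Y)$. ∎

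**Lemma 4.** *Let $\rho>0$, and suppose that all eigenvalues of $M\in\mathbb R^{n\times n}$ have real part in $[-\rho,\rho]$. For every unit vector $v\in\mathbb R^n$, the inequality*
$$|(\jmath\omega I+M)^{-1}v|\ge(28n)^{-n}/\rho$$
*holds on a subset of $\{|\omega|\le\|M\|+2\rho\}$ of measure at least $\rho$.*

*Proof.* Write $\psi(s)=v^\top(sI+M)^{-1}v=p(s)/q(s)$, where $q(s)=\det(sI+M)$ and $p$ is monic of degree $n-1$. The residues of $\psi$ sum to one. The union of the discs of radius $\rho$ about the roots of $q$ has boundary length at most $2\pi n\rho$. Hence $|\psi(z_0)|\ge1/(n\rho)$ at some boundary point $z_0$. Note that $|\operatorname{Re}z_0|\le2\rho$.

Consider the points $z=\jmath\omega$ with $|\omega-\operatorname{Im}z_0|\le\rho$ that are at distance at least $\rho/(2n)$ from every root of $p$. They form a set of measure at least $\rho$, and satisfy $|z-z_0|\le3\rho$. Passing from $z_0$ to $z$ multiplies the modulus of each linear factor of $q$ by at most $4$, and that of each linear factor of $p$ by at least $1/(1+6n)$. Therefore $|\psi(z)|\ge(28n)^{-n}/\rho$. ∎

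## III. Problem Formulation

As in [1], consider the system
$$\dot x=Ax+Ed,\qquad y_i=C_ix+D_id,\qquad z=Hx,$$
with $x\in\mathbb R^n$, and the distributed filter
$$\dot w_i=Aw_i+G_i(y_i-C_iw_i)+F_i\sum_{j=1}^Na_{ij}(w_j-w_i),\qquad i=1,\dots,N. \tag{3}$$
Let $C=\operatorname{col}(C_i)$ and $D=\operatorname{col}(D_i)$. Let $\bar A$, $\bar F$ and $\bar G$ be block diagonal with blocks $A-G_iC_i$, $F_i$ and $G_i$. The error $e=\operatorname{col}(x-w_i)$ satisfies $\dot e=\mathcal Ae+\bar Ed$, where
$$\mathcal A=\bar A-\bar F\bar L,\qquad \bar E=\bar{\mathbf 1}E-\bar GD.$$
The $\mathcal H_2$ cost is
$$J=\int_0^\infty\|(I_N\otimes H)e^{\mathcal At}\bar E\|_F^2\,dt.$$
The filter is *$\gamma$-suboptimal* if $\mathcal A$ is Hurwitz and $J<\gamma$. The following is a standing assumption.

**Assumption 1.** We have $DD^\top=I$, and there is a matrix $Q\ge0$ with
$$AQ+QA^\top+EE^\top=KK^\top,\qquad K:=QC^\top+ED^\top\neq0,$$
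such that $A-KC$ is Hurwitz.

Up to a rescaling of each $y_i$, the first condition says that the measurement noises are independent and nonsingular. The matrix $K=(K_1\ \cdots\ K_N)$ is the centralized Kalman gain, partitioned according to the outputs. The centralized cost is $J_c=\operatorname{tr}(HQH^\top)$.

The coupling term in (3) is $d_iF_i$ times the difference between a weighted average of the neighbors' states and $w_i$. We therefore call the filter *$\kappa$-admissible* if $\mathcal A$ is Hurwitz and
$$d_i\|F_i\|\le\kappa,\qquad i=1,\dots,N.$$
The gains $G_i$ are unrestricted. For a class $\mathcal F$ of matrices, define the optimal excess cost per node
$$\Gamma_{\mathcal F}(\kappa)=\inf\{J/N-J_c:\ \text{(3) is $\kappa$-admissible and all }F_i\in\mathcal F\}.$$
We consider the symmetric positive semi-definite matrices (sym), the accretive matrices (acc), and all matrices (all). Multiplying all edge weights by a common factor changes neither $\Gamma_{\mathcal F}$ nor $\tau$.

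**Problem 1.** For large $\kappa$, determine $\Gamma_{\mathcal F}(\kappa)$ up to a factor independent of the network size, and find gains that attain this order.

## IV. Distributed Filter Design

We first isolate the excess cost by the usual innovations argument.

**Lemma 5.** *If $\mathcal A$ is Hurwitz and $X_0:=\bar G-\bar{\mathbf 1}K$, then*
$$J-NJ_c=\int_0^\infty\|(I_N\otimes H)e^{\mathcal At}X_0\|_F^2\,dt.$$

*Proof.* Put $\bar Q=\bar{\mathbf 1}Q\bar{\mathbf 1}^\top$. From $\mathcal A\bar{\mathbf 1}=\bar{\mathbf 1}A-\bar GC$ and Assumption 1, we obtain
$$\mathcal A\bar Q+\bar Q\mathcal A^\top+\bar E\bar E^\top=X_0X_0^\top .$$
Hence the controllability Gramian of $(\mathcal A,\bar E)$ equals $\bar Q$ plus that of $(\mathcal A,X_0)$. ∎

For even $n$, let $\Omega=I_{n/2}\otimes\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. Define also
$$\ell=\sum_jL^+_{jj}\,\|K_j\|_F^2/\|K\|_F^2 .$$
By Lemma 1, $0<\ell\le R$.

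**Lemma 6.** *Let $\delta>0$ and let $\sigma\in\mathbb R^N$ satisfy $\mathbf 1_N^\top\sigma=0$. If $n$ is odd, take $\sigma=0$ and omit the terms containing $\Omega$. Define*
$$M_i=\delta I+\sigma_i\Omega,\qquad F_i=\kappa M_i^{-1},\qquad G_i=N\delta M_i^{-1}K_i. \tag{4}$$
*Then $\mathcal A$ is Hurwitz for large $\kappa$, and $\lim_{\kappa\to\infty}\kappa(J/N-J_c)\le\|H\|^2T_0$, where*
$$T_0=\frac{\|K\|_F^2}2\Big(N\delta\ell+\frac{\sigma^\top L^+\sigma}{N\delta}\Big). \tag{5}$$
*Equality holds if $H=I$.*

*Proof.* Let $M=\operatorname{blockdiag}(M_i)$ and $\mathcal U=\ker(\bar{\mathbf 1}^\top M)$. Since $\bar{\mathbf 1}^\top M\bar{\mathbf 1}=N\delta I$, we have $\mathbb R^{nN}=\operatorname{im}\bar{\mathbf 1}\oplus\mathcal U$. The matrix $M^{-1}\bar L$ vanishes on the first summand and maps into $\mathcal U$. Let $\Lambda$ be its restriction to $\mathcal U$.

The form $V(u)=(Mu)^\top\bar L^+Mu$ is positive definite on $\mathcal U$. Along $\dot u=-\Lambda u$,
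$$\dot V=-2(Mu)^\top\bar L^+\bar Lu=-2(Mu)^\top u=-2\delta|u|^2.$$
Thus $-\Lambda$ is Hurwitz and $\int_0^\infty|u|^2dt=V(u(0))/(2\delta)$.

The $j$th block column of $MX_0$ is
$$N\delta\,(e_j-\mathbf 1_N/N)\otimes K_j-\sigma\otimes\Omega K_j .$$
In particular, the columns of $X_0$ lie in $\mathcal U$. Using $\operatorname{tr}(K_j^\top\Omega K_j)=0$, we get
$$\int_0^\infty\|e^{-\Lambda t}X_0\|_F^2dt=\frac1{2\delta}\sum_j\|K_j\|_F^2\big(N^2\delta^2L^+_{jj}+\sigma^\top L^+\sigma\big)=NT_0 .$$

Next, write $e^{\mathcal At}X_0=\bar{\mathbf 1}\chi+u$, with the columns of $u$ in $\mathcal U$. Since $\bar{\mathbf 1}^\top M\bar A\bar{\mathbf 1}=N\delta(A-KC)$,
$$\dot\chi=(A-KC)\chi+A_{12}u,\qquad \dot u=A_{21}\chi+(A_{22}-\kappa\Lambda)u .$$
Here $\chi(0)=0$, $u(0)=X_0$, and $A_{12},A_{21},A_{22}$ do not depend on $\kappa$.

The resolvent $\Xi=(sI+\kappa\Lambda)^{-1}$ has $\mathcal H_\infty$ norm $O(1/\kappa)$, and $\Upsilon=A_{22}+A_{21}(sI-A+KC)^{-1}A_{12}$ is stable. By the small gain theorem, $\mathcal A$ is Hurwitz for large $\kappa$. The Laplace transform $\hat u=(I-\Xi\Upsilon)^{-1}\Xi X_0$ satisfies $\|\hat u-\Xi X_0\|_2=O(\kappa^{-3/2})$ and $\|\hat u\|_\infty=O(1/\kappa)$. The latter bound gives $\|\hat\chi\|_2=O(1/\kappa)$. Since $\|\Xi X_0\|_2^2=NT_0/\kappa$, the claim follows from Lemma 5. ∎

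The choice $\sigma=0$, $\delta=d_{\max}$ gives, for every $n$,
$$\limsup_{\kappa\to\infty}\kappa\Gamma_{\rm sym}(\kappa)\le\tfrac12\|H\|^2\|K\|_F^2\,Nd_{\max}R. \tag{6}$$
With $\sigma=0$, the gain bound forbids a smaller $\delta$. If instead $|\sigma_i|\ge d_i$ for all $i$, the gain bound holds for every $\delta$, and the two terms in (5) can be balanced. This leads to the following algorithm.

**Theorem 7.** *Let Assumption 1 hold and let $n$ be even. Construct a filter as follows:*

1. *Compute $K$ and $\ell$.*
2. *Start from any $b\in\{-1,1\}^N$. As long as some node has $b_i(Lb)_i<d_i$, change the sign of $b_i$.*
3. *Put $\sigma=Lb$ and $\delta=N^{-1}(b^\top Lb/\ell)^{1/2}$.*
4. *Define $F_i$ and $G_i$ by (4).*

*Then the $F_i$ are accretive. For every $\varepsilon>0$ and all sufficiently large $\kappa$, the filter is $\kappa$-admissible and $\gamma$-suboptimal with*
$$\gamma=N\Big(J_c+(1+\varepsilon)\|H\|^2\|K\|_F^2\,\frac{\sqrt{2\tau}}\kappa\Big).$$

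*Proof.* The number $b_i(Lb)_i$ is twice the weight joining node $i$ to nodes of the opposite sign. Each sign change strictly increases the total weight between the two sign classes, so step 2 terminates. At termination, $d_i\le b_i\sigma_i\le2d_i$.

The gain $F_i=\kappa(\delta I-\sigma_i\Omega)/(\delta^2+\sigma_i^2)$ is accretive and has norm at most $\kappa/d_i$. Moreover, $\sigma^\top L^+\sigma=b^\top Lb\le2\sum_id_i$. Hence
$$T_0=\|K\|_F^2\,(\ell\, b^\top Lb)^{1/2}\le\|K\|_F^2\sqrt{2\tau},$$
and Lemma 6 applies. ∎

**Remark 1.** If $n$ is odd, one can append to the model a state $\dot x_{n+1}=-x_{n+1}$ that is not disturbed, measured or estimated. This leaves $J_c$, $\|H\|$ and $\|K\|_F$ unchanged. Local filters of order $n+1$ therefore achieve the bound of Theorem 7.

## V. Performance Limitations

For the lower bounds, we require that all state directions matter, that no sensor dominates, and that the degrees are comparable.

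**Assumption 2.** There are $h,k>0$ and $\alpha\ge1$ such that, for all $i,j$,
$$hI\le H^\top H\le\alpha hI,\qquad KK^\top\ge kI,\qquad \|K_i\|_F^2\le\alpha k/N,\qquad d_i\le\alpha d_j .$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only on $n$ and $\alpha$, and in Section V-A also on the parameter $\theta$ introduced there. Since $\|H\|^2\|K\|_F^2\le\alpha^2hk$, all upper bounds below follow from (6) and Theorem 7.

The next lemma reduces the lower bounds to a statement about the fast time scale. It allows the gains to depend on $\kappa$ in an arbitrary way.

**Lemma 8.** *Let Assumptions 1 and 2 hold, let $N>\alpha$, and let $\mathcal F$ be one of the three classes. Suppose that $\liminf_{\kappa\to\infty}\kappa\Gamma_{\mathcal F}(\kappa)<hkT$. Replace $K$ by $K/\sqrt k$, so that*
$$KK^\top\ge I,\qquad\|K_i\|_F^2\le\alpha/N. \tag{7}$$
*Then there are invertible matrices $M_i$ with $M_i^{-1}\in\mathcal F$ for which $M=\operatorname{blockdiag}(M_i)$, $\mu=\sum_iM_i$ and $\mathcal K=\operatorname{blockdiag}(\mu K_i)$ have the following properties:*

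*(a) $|M_iv|\ge d_i|v|$ for all $v$.*

*(b) $M^{-1}\bar L$ has no eigenvalue with negative real part.*

*(c) $W(s):=(sM+\bar L)^{-1}\mathcal K$ equals $\bar{\mathbf 1}K/s+Z(s)$, where $Z$ is stable and strictly proper and $\|Z\|_2^2\le NT$.*

*Proof.* We work with the original $K$ and rescale at the end. Along some sequence $\kappa\to\infty$ there are admissible filters for which, by Lemma 5,
$$\int_0^\infty\|e^{\mathcal At/\kappa}X_0\|_F^2\,dt\le kNT.$$
The left side is at least $\|X_0\|_F^2/(2\|\mathcal A/\kappa\|)$, and $\|\mathcal A/\kappa\|=O(1+\|X_0\|_F)$. Hence $X_0$ stays bounded.

Along a subsequence, $F_i/\kappa\to F_i^\infty\in\mathcal F$ and $G_i\to G_i^\infty$. Then $\mathcal A/\kappa\to-\bar F^\infty\bar L$, so this limit has no eigenvalue with positive real part. By Fatou's lemma,
$$X(t)=e^{-\bar F^\infty\bar Lt}\bar G^\infty-\bar{\mathbf 1}K \tag{8}$$
has squared $L_2$ norm at most $kNT$. Being an exponential polynomial, it tends to zero.

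For $j\ne i$, block $(i,j)$ of $e^{-\bar F^\infty\bar Lt}\bar G^\infty$ starts at zero, and the columns of its derivative lie in $\operatorname{im}F_i^\infty$. Its limit is $K_j$, so $\operatorname{im}K_j\subset\operatorname{im}F_i^\infty$. Since $\sum_{j\ne i}K_jK_j^\top\ge k(1-\alpha/N)I>0$, the matrix $F_i^\infty$ is invertible. Let $M_i$ be its inverse. This gives (a) and (b).

Finally, $\bar{\mathbf 1}^\top MX(t)$ is constant, and hence zero. At $t=0$ this reads $M_jG_j^\infty=\mu K_j$. Taking Laplace transforms in (8) and dividing by $\sqrt k$ gives (c). ∎

It remains to bound $T$ from below, using (7) and (a)–(c). Note that (c) implies $\mu\ne0$. We fix unit vectors $\zeta,\xi$ with $\zeta^\top\mu=\|\mu\|\xi^\top$ and put $p_j=|K_j^\top\xi|^2$. Then
$$\sum_jp_j\ge1,\qquad p_j\le\alpha/N,\qquad\|\mu K_j\|\ge\|\mu\|\sqrt{p_j}. \tag{9}$$

### A. Symmetric and Accretive Gains

**Assumption 3.** There is $\theta>0$ such that at most $N^2/(\alpha(n+2))^2$ ordered pairs $(i,j)$, including those with $i=j$, satisfy $R_{ij}<\theta R$.

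This assumption implies $N>\alpha$. For fixed $n,\alpha$ and large $N$, standard resistance estimates [15, Ch. 10] show that it holds with $\theta$ independent of $N$ for the following graphs:

- complete graphs, hypercubes, regular expanders and tori of fixed dimension at least three with equal sides, where $\tau$ has order $N$;
- square two-dimensional tori, where $\tau$ has order $N\log N$;
- cycles, where $\tau$ has order $N^2$.

**Theorem 9.** *Let Assumptions 1–3 hold. For all sufficiently large $\kappa$,*
$$\Gamma_{\rm sym}(\kappa)\asymp hk\,\frac\tau\kappa,\qquad\quad \Gamma_{\rm acc}(\kappa)\asymp\begin{cases}hk\sqrt\tau/\kappa,&n\text{ even},\\ hk\,\tau/\kappa,&n\text{ odd}.\end{cases}$$

*Proof.* Scale the weights so that $d_{\min}=1$. Then $\|L\|\le2\alpha$ and $R\asymp\tau/N$. The matrices $M_i$ of Lemma 8 are accretive. Let $P$ be the orthogonal projector onto $\ker K$, and put $Y=\mathcal KP$. Then $\bar{\mathbf 1}^\top Y=\mu KP=0$ and $\|Y\|^2\le\alpha\|\mu\|^2/N$.

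*Step 1: $\operatorname{tr}(Y^\top\bar L^+Y)\ge c_1\|\mu\|^2R$, where $c_1=\theta/(2(n+2)^2)$.*

Let $V=(L^+)^{1/2}$, with columns $v_j$, and let $\mathcal D=\operatorname{blockdiag}(\xi^\top K_j)$. Let $P'$ be the orthogonal projector whose kernel is $\operatorname{im}(V\mathcal D(I-P))$. This kernel has dimension at most $n$. We have
$$\operatorname{tr}(Y^\top\bar L^+Y)\ge\|(V\otimes\zeta^\top)Y\|_F^2=\|\mu\|^2\|V\mathcal DP\|_F^2\ge\|\mu\|^2\|P'V\mathcal D\|_F^2=\|\mu\|^2\sum_jp_j|P'v_j|^2 .$$

Let $S$ consist of $n+2$ nodes with pairwise resistances at least $\theta R$. The conditions $\mathbf 1_N^\top a=0$ and $P'Va=Va$ amount to at most $n+1$ linear equations, so they have a unit solution $a$ supported on $S$. By Lemma 1,
$$\frac{\theta R}{n+2}\le|Va|^2=|P'Va|^2\le\sum_{j\in S}|P'v_j|^2 .$$

Now draw $n+2$ nodes independently, with probabilities proportional to $p_j$. By (9) and Assumption 3, two given draws have resistance below $\theta R$ with probability at most $(n+2)^{-2}$. The draws therefore form such a set $S$ with probability at least $1/2$. Taking expectations and using $\sum_jp_j\ge1$ gives $\sum_jp_j|P'v_j|^2\ge c_1R$.

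*Step 2: $T\gtrsim\|\mu\|\tau/N$.*

Let $\Delta=(M+M^\top)/2\ge0$. For $\delta>0$, put $\Psi=(M+\delta I+s\bar L)^{-1}$. By (c), $(M+s\bar L)Z^\circ P=Y$, so that $\Psi Y=(I-\delta\Psi)Z^\circ P$. Since $\|\delta\Psi\|_\infty\le1$, this gives $\|\Psi Y\|_2^2\le4NT$.

Apply Lemma 3 to $M+\delta I$. Splitting $\Psi Y$ by $\Pi$ and $I-\Pi$, and using $\|\Pi\Delta\Pi\|\le\|\mu\|/N$, we obtain
$$\tfrac12\operatorname{tr}(Y^\top\bar L^+Y)\le\Big(\delta+\frac{2\|\mu\|}N\Big)\|\Psi Y\|_2^2+2\|Y_1^\top\Psi Y\|_2^2,\qquad Y_1:=(I-\Pi)\Delta^{1/2}.$$
By the second identity of Lemma 3, the last term is at most
$$\frac{2\|Y\|^2}\delta\|Y_1^\top\Psi(\Delta+\delta I)^{1/2}\|_2^2=\frac{\|Y\|^2}\delta\sum_iL^+_{ii}\operatorname{tr}M_i\le\frac{\alpha n\|\mu\|^3R}{N\delta}.$$
Choose $\delta=4\alpha n\|\mu\|/(c_1N)$. Together with Step 1, this yields $\|\mu\|^2R\lesssim\|\mu\|T$, as required.

*Step 3: $\|\mu\|\gtrsim N\min(1,1/T)$.*

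By (7), there is $u$ with $Ku=\xi$ and $|u|\le1$. Put $s=1/(2T)$, $v=sW(s)u$ and $f=\mathcal Ku$. By (1), $|v-\bar{\mathbf 1}\xi|^2\le N/4$. Hence $|v|\ge\sqrt N/2$, and
$$\beta:=|f|/|v|\le2\sqrt\alpha\,\|\mu\|/N .$$
We have $Mv+\bar Lv/s=f$. Accretivity gives $v^\top\bar Lv\le s|v||f|$, and so $|\bar Lv|^2\le2\alpha s|v||f|$. By (a), $|v|\le|Mv|\le|f|+|\bar Lv|/s$. Thus $1\le\beta+\sqrt{4\alpha T\beta}$, which implies $\beta\gtrsim\min(1,1/T)$.

*Step 4: Conclusion.*

Steps 2 and 3 give $T\gtrsim\tau\min(1,1/T)$, and hence $T\gtrsim\sqrt\tau$.

If the gains are symmetric, or if $n$ is odd, then each $M_i$ has a real eigenvalue. By (a) and accretivity, this eigenvalue is at least $1$, and the other eigenvalues have nonnegative real parts. Therefore $n\|\mu\|\ge\operatorname{tr}\mu\ge N$, and Step 2 gives $T\gtrsim\tau$. ∎

### B. Arbitrary Gains

Without accretivity, positive and negative eigenvalues of the $M_i$ can cancel in $\operatorname{tr}\mu$. We now show that this does not help on complete graphs, because eigenvalues with negative real part create right half-plane zeros.

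**Theorem 10.** *Let Assumptions 1 and 2 hold, and let all edge weights be equal. There is $N_0=N_0(n,\alpha)$ such that, for $N\ge N_0$ and all sufficiently large $\kappa$:*

1. *On the complete graph, $\Gamma_{\rm all}(\kappa)\asymp hk\sqrt N/\kappa$ if $n$ is even, and $\Gamma_{\rm all}(\kappa)\asymp hkN/\kappa$ if $n$ is odd.*
2. *On the cycle, $\Gamma_{\rm all}(\kappa)\asymp hkN/\kappa$ if $n$ is even.*

*Proof of 1.* Take the weights equal to $1/N$. Then $\bar L=I-\Pi$ and $\tau=2(N-1)$. By (a), every eigenvalue $m$ of every $M_i$ satisfies $|m|\ge1/2$.

Let $W_i,Z_i,\mathcal K_i$ be the block rows of $W,Z,\mathcal K$, and let $W_0,Z_0$ be the averages of the $W_i$ and of the $Z_i$. Then $\|Z_0\|_2^2\le T$, and
$$(I+sM_i)W_i=W_0+\mathcal K_i,\qquad s\sum_iM_iW_i=\mu K. \tag{10}$$

If $B$ is a set of at most $N/(2\alpha)$ nodes, then $\sum_{j\notin B}K_jK_j^\top\ge I/2$. Hence there is $U=\operatorname{col}(U_j)$ with $KU=I$, $\|U\|^2\le2$, and $U_j=0$ for $j\in B$. For $i=0,\dots,N$, the matrix $\Phi_i:=sW_iU=I+sZ_iU$ is proper and stable. By (10) and (1),
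$$(I+sM_i)\Phi_i=\Phi_0+s\mu K_iU_i\quad(i\ge1),\qquad\quad\|\Phi_i(s)-I\|^2\le s\|Z_i\|_2^2\quad(i\ge0,\ s>0). \tag{11}$$
We will use several choices of $B$.

*Step 1: Negative real parts.* Let $\nu$ be the sum of $|\operatorname{Re}m|$ over all eigenvalues of $M_1,\dots,M_N$ with $\operatorname{Re}m<0$, counted with multiplicity. We claim that $\nu\lesssim T$.

Let $m$ be such an eigenvalue of $M_i$, with $i\in B$. By (11), $-1/m$ is a right half-plane zero of $\det\Phi_0$. Since $\|Z_0U\|_2^2\le2T$, Lemma 2 shows that the distinct values $m$ arising from $B$ contribute at most $T$.

Each such value occurs at no more than $n$ nodes. Otherwise, a linear dependence among $n+1$ corresponding eigenvectors would give $v\ne0$ with $Mv=mv$ and $\bar{\mathbf 1}^\top v=0$. Then $M^{-1}\bar Lv=v/m$, contradicting (b). The total multiplicity of $m$ is therefore at most $n^2$. Covering the nodes by at most $4\alpha+1$ sets $B$ proves the claim.

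*Step 2: Size of the $M_i$.* Call node $i$ *good* if $\|Z_i\|_2^2\le4\alpha T$. At most $N/(4\alpha)$ nodes are not good. For a good node, use (11) with $B=\{i\}$ and $s=1/(16\alpha T)$. Both $\Phi_i(s)$ and $\Phi_0(s)$ are within $1/2$ of $I$. Thus $\|I+sM_i\|\le3$, and
$$\|M_i\|\le64\alpha T. \tag{12}$$

*Step 3: $\|\mu\|\lesssim T$.* Let $\eta_i$ be the sum of $|\operatorname{Re}m|$ over all eigenvalues of $M_i$. By Step 1,
$$\sum_i\eta_i=\operatorname{tr}\mu+2\nu\lesssim\|\mu\|+T. \tag{13}$$
Put $\rho=c_2(\|\mu\|+T)/N$. Choose $c_2=c_2(n,\alpha)\ge4096n\alpha^2$ so large that at most $N/(4\alpha)$ nodes have $\eta_i>\rho$.

Let $S$ be the set of good nodes with $\eta_i\le\rho$ and $p_i\ge1/(4N)$. By (9), the nodes outside $S$ have total $p$-weight at most $3/4$. Hence $|S|\ge N/(4\alpha)$. For each $i\in S$, Lemma 4 with (9) and (12) gives a set $\mathcal I_i\subset\mathcal I:=\{|\omega|\le64\alpha T+2\rho\}$ of measure at least $\rho$ on which
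$$\|(\jmath\omega I+M_i)^{-1}\mu K_i\|\ge\lambda:=\frac{(28n)^{-n}\|\mu\|}{2\rho\sqrt N}.$$

By (10),
$$Z^\circ(s)=\operatorname{blockdiag}\big((sI+M_i)^{-1}\mu K_i\big)+\operatorname{col}\big((sI+M_i)^{-1}\big)W_0(1/s)-\bar{\mathbf 1}K .$$
The last two terms together have rank at most $2n$. Let $q(\omega)$ be the number of sets $\mathcal I_i$ containing $\omega$. For almost every $\omega$, the matrix $Z^\circ(\jmath\omega)$ then has at least $q(\omega)-2n$ singular values that are at least $\lambda$. Integrating over $\mathcal I$ gives, for $N\ge128n\alpha$,
$$2\pi NT\ge\lambda^2\Big(\frac{N\rho}{4\alpha}-256n\alpha T-8n\rho\Big)\ge\frac{\lambda^2N\rho}{8\alpha}.$$
This says that $\|\mu\|^2\lesssim T(\|\mu\|+T)$, and so $\|\mu\|\lesssim T$.

*Step 4: Odd $n$.* Each $M_i$ has a real eigenvalue, so $\eta_i\ge1/2$. By (13) and Step 3, $T\gtrsim N$.

*Step 5: Even $n$.* Let $B$ be the set of nodes that are not good. Put $s=c_3/(1+T)$, with $c_3=c_3(n,\alpha)\le1/4$ so small that $s\nu\le1/2$ and $s\|M_i\|\le1/2$ for all good $i$. Then every eigenvalue $m$ of every $M_i$ satisfies $|1+sm|\ge1/2$, and $\|\Phi_0(s)^{-1}\|\le2$.

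By (10) and (11),
$$\sum_iM_i(I+sM_i)^{-1}\Phi_0=\mu-\sum_{i\notin B}sM_i(I+sM_i)^{-1}\mu K_iU_i .$$
The right side has norm at most $(1+\|K\|_F\|U\|_F)\|\mu\|\lesssim T$. Multiply by $\Phi_0^{-1}$ and take the trace. Summing over all $nN$ eigenvalues $m$, we find
$$T\gtrsim\sum_m\frac{\operatorname{Re}m+s|m|^2}{|1+sm|^2}\ge\frac{nNs}9-4\nu .$$
By Step 1, $T(1+T)\gtrsim N$. Hence $T\gtrsim\sqrt N$.

*Proof of 2.* Here $\tau\le N^2/2$, so we must show that $T\gtrsim N$. We may assume $T\le N$. Take the weights equal to $1/2$, so that $\|M^{-1}\bar L\|\le2$.

The impulse response of $Z$ is $X(t)=e^{-M^{-1}\bar Lt}M^{-1}\mathcal K-\bar{\mathbf 1}K$. It satisfies $\|X(t)\|_F\ge e^{-2t}\|X(0)\|_F$, and so $\|X(0)\|_F^2\le4NT$. The block diagonal matrix $M^{-1}\mathcal K$ therefore has norm at most $3N$.

Let $t\le N/32$, and let nodes $i,j$ be at distance at least $N/4$. Block $(i,j)$ of the exponential has norm at most
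$$\sum_{l\ge N/4}\frac{(2t)^l}{l!}\le2^{-N/4}e^{4t}\le e^{-N/25}.$$
Consequently $\|X_{ij}(t)\|_F^2\ge\frac12\|K_j\|_F^2-9N^2e^{-2N/25}$. For each $j$ there are at least $N/3$ such nodes $i$. Thus
$$NT\ge\frac N{32}\Big(\frac N6-9N^4e^{-2N/25}\Big),$$
which gives $T\gtrsim N$ for large $N$. ∎

**Remark 2.** For a fixed network satisfying the assumptions of Theorem 9, a small excess cost $\varepsilon hk$ per node requires a gain of order $\tau/\varepsilon$ with symmetric positive semi-definite matrices. For even $n$, a gain of order $\sqrt\tau/\varepsilon$ suffices. The threshold beyond which $\kappa$ is "sufficiently large" may depend on the system and on the network, and we do not estimate it.

## VI. Example

Let $n=2$ and let $N$ be even. Take $A=0$, $H=I_2$, $E=(I_2\ \ 0)$ and $D=(0\ \ I_N)$. Half of the nodes have $C_i=\sqrt{2/N}\,(1\ \ 0)$, and the others have $C_i=\sqrt{2/N}\,(0\ \ 1)$. No pair $(C_i,A)$ is detectable. We have $Q=I_2$, $K=C^\top$ and $J_c=2$, and Assumption 2 holds with $h=k=1$ and $\alpha=2$.

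We compare two instances of (4), for which $T_0$ in (5) is the exact limit of $\kappa(J/N-J_c)$:

- *Scalar gains:* $\sigma=0$ and $\delta=d_i$. For this system, this is the filter of [4].
- *Rotating gains:* $\sigma_i=(-1)^id_i$, with $\delta$ minimizing (5).

On the complete graph with weights $1/N$, we have $\ell=d_i=1-1/N$ and $\sigma^\top L^+\sigma=Nd_i^2$. On the cycle with unit weights, $\ell=(N^2-1)/(12N)$ and $\sigma^\top L^+\sigma=N$. Formula (5) gives the following values.

| Graph | $T_0$, scalar gains | $T_0$, rotating gains | Values at $N=100$ |
|---|---|---|---|
| Complete | $(N-1)^2/N$ | $2(N-1)^{3/2}/N$ | $98.0$ and $19.7$ |
| Cycle | $(N^2-1)/6$ | $\sqrt{(N^2-1)/3}$ | $1666.5$ and $57.7$ |

Now consider the analogous system with three integrators on the complete graph. By Theorem 10, no choice of gains in (3) improves on the order $N/\kappa$. By Remark 1, one additional filter state reduces the excess cost to $O(\sqrt N/\kappa)$.

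## VII. Conclusion

We have studied the $\mathcal H_2$ distributed filtering problem of [1] on undirected graphs under a large bound on the coupling gains. For even state dimension, oppositely rotating gains replace the commute time in the excess cost by its square root. Under Assumptions 2 and 3, this order is optimal among accretive gains, and within that class it cannot be reached with symmetric gains or in odd dimension. On large, equally weighted complete graphs, the dependence on parity holds for the optimum over all gains.

It remains open whether accretivity can be dropped on general graphs. Directed graphs, explicit thresholds for $\kappa$, and the $\mathcal H_\infty$ cost are also left for future research.
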